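# Absolute Cross-Validation for Functional Coefficient Partially Linear Regression Models: From Normal to Cube-Root Asymptotics

Claude

*Autonomous unpublished manuscript*

We study the bandwidth selected by leave-one-out absolute cross-validation for the local linear least absolute deviation fit of a functional coefficient partially linear model whose intercept depends on $d$ variables. We assume bounded covariates with a positive Lipschitz density, $C^3$ regression functions with nonzero leading bias, a triweight or higher-power product kernel, an interior weight, and a search range of the optimal order. The errors need a positive Lipschitz density near their median, but no moments. For $d\le2$ the relative error of the bandwidth is asymptotically normal at rate $n^{-(d+1)/(2d+10)}$. For $d\ge4$ it has the slower rate $n^{-(d+3)/(3d+15)}$ and Chernoff's limit law, with an explicit scale determined by the pivots of the underlying linear program. For $d=3$ we prove the upper bound $n^{-1/4}$ up to logarithms. If the kernel is smooth enough, averaging the criterion over neighbouring bandwidths gives the faster rate and the normal limit for every $d$.

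## 1. Introduction

The functional coefficient partially linear regression model of Wong et al. [1] is

$$Y=a_0(X)+\sum_{j=1}^p a_j(U)Z_j+\varepsilon. \tag{1.1}$$

Here $X\in\mathbb R^d$, $U\in\mathbb R$ and $Z=(Z_1,\dots,Z_p)^\top$ are covariates, and $a_0,\dots,a_p$ are unknown functions.

Feng, Zuo, and Liu [2] fit (1.1) by local linear least absolute deviation (LAD), as protection against heavy tails. They treat $d=1$ and propose general $d$ in their Remark 3.7. They choose the bandwidth by absolute cross-validation (ACV), which they prefer to squared-error cross-validation, following Wang and Scott [3]. Their theory, however, concerns a deterministic bandwidth. We ask how far the selected bandwidth is from the best one.

For linear smoothers this question is classical. Härdle, Hall, and Marron [4] proved that, with one smoothing variable, the relative error is asymptotically normal at rate $n^{-1/10}$. With $q$ variables the corresponding stochastic order is $n^{-q/(2q+8)}$; see also [5]. For robust fits, Leung [6] studied robust cross-validation of M-smoothers, and Li, Li, and Li [7] proved first-order optimality of cross-validation in local quantile regression. Brownian local limits of cross-validation criteria occur for series density estimators [8], and the variance of cross-validation for LAD in high-dimensional linear models is studied in [9]. We know of no limit law for the cross-validated bandwidth of a local LAD fit.

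We show that the least squares pattern carries over only in low dimension. Under the smoothness and interior-weight assumptions of Section 2, the relative error of the ACV bandwidth behaves as follows.

| Dimension | Order of the relative error | Limit law |
|---|---|---|
| $d=1,2$ | $n^{-(d+1)/(2d+10)}$ | normal |
| $d=3$ | at most $n^{-1/4}(\log n)^C$ | not determined here |
| $d\ge4$ | $n^{-(d+3)/(3d+15)}$ | Chernoff [10, 11] |

The loss for $d\ge4$ is polynomial in $n$. For a sufficiently smooth kernel it disappears if the ACV curve is averaged locally before it is minimized.

The informal reason is that an LAD fit is a vertex of a linear program. It is therefore a step function of the bandwidth $h$, however smooth the kernel. With $N$ observations in a window, it makes about $\sqrt N$ jumps of size $1/N$ per unit of $\log h$. The jumps of the $n$ leave-one-out fits add up to a Brownian motion, which dominates the usual smooth noise when $d\ge4$.

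A Bahadur representation [12] cannot resolve these jumps, since its remainder has order $N^{-3/4}$. We work instead with the exact geometry of the linear program. We borrow the optimality condition for a basis from Koenker and Bassett [13], its combination with local limit theory from Portnoy [14], and the pooling of observations far from the fit from Portnoy and Koenker [15]. Pivots are counted in the manner of Rice's crossing formula.

Section 2 defines the estimator and the bandwidths, Section 3 states the results, and Section 4 proves them. Standard tools are listed in the Appendix.

## 2. Least Absolute Deviation Estimate

Let $V=(X,U)$, $W=(V,Z)$, and let $(Y_i,W_i)_{i\le n}$ be an i.i.d. sample from (1.1), with $d,p\ge1$ fixed. Put

$$q=d+1,\qquad \eta=n^{-1/(q+4)},\qquad N=n\eta^q=\eta^{-4}.$$

We write bandwidths as $h=\eta e^\lambda$, which is the order used in [2]. A dot denotes differentiation in $\lambda$.

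**Assumptions**

1. $W$ takes values in $[0,1]^q\times[-1,1]^p$ and has a positive Lipschitz density $f$ there.
2. Given $W$, the error has a density $g(\cdot\mid V)$ with median zero. For some $c>0$, $g$ is positive and Lipschitz on $[-c,c]\times[0,1]^q$.
3. The functions $a_0,\dots,a_p$ are three times continuously differentiable.
4. $K(\tau)$ is proportional to $\prod_{l=1}^q(1-\tau_l^2)_+^\gamma$ for an integer $\gamma\ge3$, and $\int K=1$.
5. The weight $\omega\ge0$ is Lipschitz with compact support in $(0,1)^q$. The constant $A_2$ below is positive, and $\Lambda$ is a compact interval with $\lambda_0$ in its interior.

We use the symbols $g_0(v)=g(0\mid v)$, $\bar z=(1,z^\top)^\top$, $\Omega(v)=\int\bar z\bar z^\top f(v,z)\,dz$, and

$$\mathbf c(v)=\tfrac12\Big(\int\tau_1^2K\Big)\big(\operatorname{tr}\nabla^2a_0(x),a_1''(u),\dots,a_p''(u)\big)^\top,$$

$$A_1=\frac{p+1}4\int K^2\int\frac{\omega}{g_0},\qquad A_2=E\big[\omega(V)g_0(V)\{\mathbf c(V)^\top\bar Z\}^2\big].$$

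Let $\lambda_0$ minimize $M_\infty(\lambda)=A_1e^{-q\lambda}+A_2e^{4\lambda}$, and put $A_3=\ddot M_\infty(\lambda_0)$.

### 2.1. Local Linear Fit

The leave-one-out fit at observation $k$ minimizes

$$\sum_{i\ne k}\big|Y_i-\alpha_0-\alpha_1^\top(X_i-X_k)-\alpha_2^\top Z_i-\alpha_3^\top Z_i(U_i-U_k)\big|\,K\Big(\frac{V_i-V_k}h\Big). \tag{2.1}$$

There are $m=d+2p+1$ parameters, and ties are broken by least Euclidean norm. The prediction $\widehat Y_k(h)$ is $\widehat\alpha_0+\widehat\alpha_2^\top Z_k$, truncated to $[-n,n]$ so that its risk is finite.

### 2.2. Selection of Bandwidth

The criterion and the excess risk that it estimates are

$$\mathrm{ACV}(h)=\frac1n\sum_k\omega(V_k)|Y_k-\widehat Y_k(h)|,\qquad M(h)=E\,\omega(V_1)\{|Y_1-\widehat Y_1(h)|-|\varepsilon_1|\}.$$

Let $\widehat h$ and $h_{\rm opt}$ minimize ACV and $M$, respectively, over $\lambda\in\Lambda$, each to within $n^{-2}$.

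We also consider an averaged criterion. Take a smooth function $\varpi$ supported in $[-1,1]$, with $\int\varpi=1$ and $\int t^j\varpi(t)\,dt=0$ for $1\le j\le\gamma-2$. Let $\widetilde h$ minimize

$$\int\mathrm{ACV}(he^{\eta t})\varpi(t)\,dt \tag{2.2}$$

over the same range. The LAD fit itself is unchanged.

## 3. Asymptotic Theory

We begin with the expected criterion. Although every sample path of ACV has jumps, its mean is smooth up to a negligible error.

**Theorem 3.1.** *Under Assumptions 1–5 there are deterministic functions $\bar M_n$ with*

$$\sup_{\lambda\in\Lambda}|NM(\eta e^\lambda)-\bar M_n(\lambda)|=O(n^{-2}).$$

*Their derivatives of order at most $\gamma$ (the last one almost everywhere) are bounded by a power of $\log n$, and $\bar M_n\to M_\infty$ in $C^2(\Lambda)$. In particular, $h_{\rm opt}/\eta\to e^{\lambda_0}$.*

Two constants describe the noise. With $J=K*K-2K$, the first is

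$$\sigma_1^2=\frac{p+1}8\,e^{-q\lambda_0}\int(qJ+\tau^\top\nabla J)^2d\tau\int\frac{\omega^2}{g_0^2}.$$

For the second, fix $v=(x,u)$ and write $\tau=(\tau_x,\tau_u)$. Put

$$K_\lambda(\tau)=K(e^{-\lambda}\tau),\qquad \xi(\tau,z)=(1,\tau_x,z,\tau_uz)\in\mathbb R^m,\qquad \langle\phi\rangle=\iint\phi(\tau,z)f(v,z)\,d\tau\,dz,$$

$$b(\tau,z)=\tfrac12\tau_x^\top\nabla^2a_0(x)\tau_x+\tfrac12\tau_u^2\sum_{j\ge1}a_j''(u)z_j,$$

$$H_\lambda=2g_0\langle K_\lambda\xi\xi^\top\rangle,\qquad\beta_\lambda=2g_0\langle K_\lambda b\,\xi\rangle.$$

Let $\mathbb S_\lambda$ be a centred Gaussian process with covariance $\langle K_\lambda K_{\lambda'}\xi\xi^\top\rangle$, and put $\vartheta_\lambda=H_\lambda^{-1}(\mathbb S_\lambda+\beta_\lambda)$. For $m-1$ points $(\tau^{l},z^{l})$, define the vector $\mathbf n$ by

$$\mathbf n^\top y=\det\big(\xi(\tau^1,z^1),\dots,\xi(\tau^{m-1},z^{m-1}),y\big).$$

Set

$$\varsigma_\lambda^2(v,z)=\frac{2(2g_0)^{m-1}}{g_0(m-1)!\det H_\lambda}\int\{\mathbf n^\top\xi(0,z)\}^2\,\frac{E|\mathbf n^\top H_\lambda\dot\vartheta_\lambda|}{\langle1\{K_\lambda>0\}|\mathbf n^\top\xi|\rangle}\prod_{l=1}^{m-1}K_\lambda(\tau^l)f(v,z^l)\,d\tau^ldz^l, \tag{3.1}$$

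and $\sigma_2^2=E\,\omega(V)^2\varsigma^2_{\lambda_0}(W)$. By Lemma 4.2(b) below, the ratio inside the integral lies between two positive constants. Hence $0<\sigma_2<\infty$.

**Theorem 3.2.** *Suppose Assumptions 1–5 hold.*

*(i) If $d\le2$, then*

$$n^{(d+1)/(2d+10)}\big(\widehat h/h_{\rm opt}-1\big)\xrightarrow{d}\mathcal N(0,\sigma_1^2/A_3^2).$$

*(ii) If $d=3$, then $\widehat h/h_{\rm opt}-1=O_P(n^{-1/4}\log^Cn)$ for some $C$.*

*(iii) If $d\ge4$, then*

$$n^{(d+3)/(3d+15)}\big(\widehat h/h_{\rm opt}-1\big)\xrightarrow{d}\Big(\frac{2\sigma_2}{A_3}\Big)^{2/3}\operatorname*{argmin}_{t\in\mathbb R}\{t^2+\mathbb W(t)\},$$

*where $\mathbb W$ is a standard two-sided Brownian motion.*

**Theorem 3.3.** *Suppose Assumptions 1–5 hold and $\gamma>(d+3)/2$. Then, for every $d\ge1$,*

$$n^{(d+1)/(2d+10)}\big(\widetilde h/h_{\rm opt}-1\big)\xrightarrow{d}\mathcal N(0,\sigma_1^2/A_3^2).$$

*Remark 3.4.* Since $A_3=4qM_\infty(\lambda_0)$, the relative loss $M(h)/M(h_{\rm opt})-1$ is asymptotic to $2q(h/h_{\rm opt}-1)^2$ in each of the limit theorems. Both selectors are therefore first-order optimal. For $d\ge4$, the loss of $\widehat h$ exceeds that of $\widetilde h$ by a factor of order $n^{(d-3)/(3d+15)}$.

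*Remark 3.5.* The proofs use the form of (1.1) only through $\xi$ and $b$. They apply unchanged to local linear median regression on $q\ge2$ covariates: take $p=0$ and $\xi=(1,\tau)$, and use the full Hessian in $b$ and $\mathbf c$. The transition is at $q=4$.

*Remark 3.6.* Our criterion is built from the local fits, before the integration step of [2], and we make no claim about the integrated estimators. The Epanechnikov kernel and the unweighted criterion are not covered. The limit law of $\widehat h$ for $d=3$ remains open.

## 4. Proofs of the Main Results

Put $L=\log n$ and $\iota=n^{-2m-4}$. The positive constants $c,C$ may change from line to line, and $x\lesssim y$ means $|x|\le L^Cy$ for large $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-r})$ for every $r$.

All bounds are uniform over $k$ with $\omega_k=\omega(V_k)>0$, and over $\lambda$ in a compact interval slightly larger than $\Lambda$. For $\lambda\le\lambda'$ we always write

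$$\delta=\lambda'-\lambda,\qquad\pi=\delta\sqrt N.$$

**Reduction to random signs.** Let $G$ be the conditional distribution function of $\varepsilon$, and write $2G(\varepsilon_i\mid V_i)-1=s_i\upsilon_i$ with $s_i=\operatorname{sgn}\varepsilon_i$. Then $s_i$ is a fair sign, $\upsilon_i$ is uniform on $[0,1]$, and $s_i,\upsilon_i,W_i$ are independent.

Call $i$ *near* if $\upsilon_i\le L^2N^{-1/2}$, and *far* otherwise. Far points satisfy $|\varepsilon_i|\ge cL^2N^{-1/2}$. Let $P_*,E_*$ denote conditioning on all the $W_i$, the set of near indices, and the near errors. Under $P_*$ the far signs are independent and fair.

Fix $k$, and take $v=V_k$ in the notation of Section 3. Put

$$\tau_i=(V_i-V_k)/\eta,\qquad \xi_i=\xi(\tau_i,Z_i),\qquad K_i=K_\lambda(\tau_i),\qquad \zeta_k=\xi(0,Z_k).$$

After subtracting the true Taylor coefficients and rescaling the slopes, (2.1) becomes

$$\sum_{i\ne k}K_i|e_i-\xi_i^\top\theta|,\qquad e_i=\varepsilon_i+\eta^2b(\tau_i,Z_i)+O(\eta^3).$$

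The *window* of $k$ consists of those $i\ne k$ that have positive weight at the largest bandwidth. W.o.p. it has $O(N)$ points, of which $\lesssim\sqrt N$ are near. Summing over the window, define

$$S_k(\lambda)=\sum_{\rm far}s_iK_i\xi_i,\qquad\Psi_\lambda(\theta)=\sum_{\rm near}K_i|e_i-\xi_i^\top\theta|.$$

On the ball $\mathbb B=\{|\theta|\le L^{3/2}N^{-1/2}\}$, the objective equals $\Psi_\lambda(\theta)-S_k^\top\theta$ plus a constant.

A *solution for $(\lambda,y)$* is a minimizer of $\Psi_\lambda(\theta)-y^\top\theta$ over $\mathbb B$. Let $\Theta_\lambda(y)$ be the solution chosen by our tie rule, and set

$$\Delta_k(\lambda)=\zeta_k^\top\Theta_\lambda(S_k(\lambda)).$$

Call $y$ *moderate* if $|y|\le L^{5/4}\sqrt N$. Hoeffding's inequality on a fine grid gives, w.o.p.,

$$\sup_\lambda\big(|S_k|+|\dot S_k|+|\ddot S_k|\big)\le L\sqrt N. \tag{4.1}$$

**Lemma 4.1.** *W.o.p. the following hold for all moderate $y,y'$ and all solutions $\theta$ for $(\lambda,y)$ and $\theta'$ for $(\lambda',y')$.*

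*(a) $\theta$ is interior to $\mathbb B$, and $R:=\theta-(NH_\lambda)^{-1}(y+\sqrt N\beta_\lambda)\lesssim N^{-3/4}$.*

*(b) With $x=|y-y'|+\pi$, we have $N|\theta-\theta'|\lesssim1+x$ and $N|R-R'|\lesssim1+\sqrt x$.*

*(c) $\theta'$ is also a solution for $(\lambda,y'')$, where*

$$y''=y'-\delta(N\dot H_\lambda\theta'-\sqrt N\dot\beta_\lambda)+O\{L^C\pi(\eta+\delta)\}.$$

*In particular, $|y''-y'|\lesssim\pi$.*

*(d) A ball of radius $\lesssim1/N$ centred in $\mathbb B$ meets $\lesssim1$ of the window's hyperplanes $\{\xi_i^\top\theta=e_i\}$.*

*Proof.* Define $c_\lambda$ and $r_\lambda$ by

$$c_\lambda(\theta)=\sum_{\rm near}K_i\xi_i\operatorname{sgn}(\xi_i^\top\theta-e_i)=NH_\lambda\theta-\sqrt N\beta_\lambda+r_\lambda(\theta).$$

On $\mathbb B$ the omitted far terms have mean zero. So, given $W_k$, Assumptions 1–3 show that the means of $r_\lambda$ and $\dot r_\lambda$ are $\lesssim\eta\sqrt N=N^{1/4}$. They also show that the mean of $r_\lambda(\theta)-r_\lambda(\theta')$ is $O(N\eta|\theta-\theta'|)$. The corresponding variances are $\lesssim\sqrt N$ and $O(N|\theta-\theta'|)$.

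Bernstein's inequality on a grid of mesh $n^{-3}$ now gives (d) and

$$|r_\lambda|+|\dot r_\lambda|\lesssim N^{1/4},\qquad|r_\lambda(\theta)-r_\lambda(\theta')|\lesssim1+(N|\theta-\theta'|)^{1/2}. \tag{4.2}$$

By (d), these bounds extend from the grid to all arguments.

Almost surely any $m$ of the $\xi_i$ are linearly independent and no $m+1$ hyperplanes meet. Thus every subgradient of $\Psi_\lambda$ is $c_\lambda+O(1)$. Since $H_\lambda$ is uniformly positive definite, the objective increases radially at the boundary of $\mathbb B$. Solutions are therefore interior, and

$$NH_\lambda R=-r_\lambda(\theta)+O(1).$$

This proves (a). With (4.2) it also gives

$$N|R-R'|\lesssim1+\delta N^{1/4}+(N|\theta-\theta'|)^{1/2}.$$

Since $N|\theta-\theta'|\lesssim x+N|R-R'|$ and $\delta N^{1/4}\le C\sqrt\pi$, part (b) follows.

For (c), write the optimality condition as $y'=\sum_{\rm near}K_i(\lambda')t_i\xi_i$. Here $t_i\in[-1,1]$, and $t_i$ is the sign of $\xi_i^\top\theta'-e_i$ when that is nonzero. Then $y''=\sum_{\rm near}K_i(\lambda)t_i\xi_i$ lies in $\partial\Psi_\lambda(\theta')$. Taylor's formula and (4.2) give the stated expression. ∎

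Put $\ell_k(x)=\omega_k(|\varepsilon_k-x|-|\varepsilon_k|)$ and

$$T(\lambda)=\sum_k\ell_k(\Delta_k)=-\sum_{\rm far}\omega_ks_k\Delta_k+\sum_{\rm near}\ell_k(\Delta_k). \tag{4.3}$$

By (4.1), Lemma 4.1(a) and convexity, w.o.p. $n\,\mathrm{ACV}=T+\sum\omega_k|\varepsilon_k|$ for all $\lambda$. Hence $nM=ET+O(n^{-3})$. Note that $\Delta_k$ does not involve $\varepsilon_k$.

**Tiles.** For a set $B$ of $m$ near points in the window, let $\theta_B$ solve $\xi_i^\top\theta=e_i$ for $i\in B$. This point does not depend on $\lambda$. Its *tile* is the parallelepiped

$$P_B(\lambda)=\partial\Psi_\lambda(\theta_B)=c_\lambda(\theta_B)+\sum_{i\in B}[-1,1]K_i\xi_i.$$

We keep only tiles with $\theta_B\in\mathbb B$. For moderate $y$ the solutions form a polytope whose vertices are such points, so the tiles cover the moderate set. In the interior of $P_B$ the only solution is $\theta_B$.

There are $\lesssim N^{m/2}$ tiles, each of diameter $O(1)$. Therefore

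$$\operatorname{vol}\{y:y\text{ is within }x\text{ of a tile boundary}\}\lesssim xN^{m/2}\qquad(x\lesssim1). \tag{4.4}$$

We next need the joint law of the scores at two bandwidths and two centres. For a unit vector $\mathbf e$ and $0\le\delta,\rho\le C$, define

$$\kappa_1=K_\lambda\xi,\qquad\kappa_2=\Big(K_\lambda\xi,\ \frac{K_{\lambda+\delta}-K_\lambda}\delta\,\xi\Big),\qquad\kappa_3=\Big(\kappa_2,\ \frac{\kappa_2(\tau-\rho\mathbf e,z)-\kappa_2(\tau,z)}\rho\Big).$$

The quotients are read as derivatives at zero. For any of these functions $\kappa$, let

$$\mathbf S=N^{-1/2}\sum s_i\kappa(\tau_i,Z_i),$$

summed over all far indices except $k$ and possibly one more. *Smoothing* means adding an independent $\mathcal N(0,\iota^6I)$ vector to $\mathbf S$. Let $p_*$ be the resulting density under $P_*$.

**Lemma 4.2.** *W.o.p. the following hold for all these choices simultaneously.*

*(a) The derivatives of $p_*$ of orders $0,\dots,\gamma$ are $O(1)$. For $\kappa_1$ this includes derivatives in $\lambda$ and mixed derivatives.*

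*(b) The matrix $\langle\kappa\kappa^\top\rangle$ is uniformly positive definite. The density $p_*$ differs uniformly by $O(n^{-c})$ from the centred normal density with this covariance.*

*Proof.* We first show that the components of $\kappa_3$, and so those of $\kappa_1$ and $\kappa_2$, are linearly independent. Fix $z$ and rescale to $\lambda=0$. Let $K^+=K_\delta$ if $\delta>0$, and $K^+=\dot K$ if $\delta=0$. A combination of the components of $\kappa_2$ has the form $P_1K+P_2K^+$ with $P_1,P_2$ affine in $\tau$. Inside the cube $(-1,1)^q$,

$$\frac{\dot K}K=2\gamma\sum_l\frac{\tau_l^2}{1-\tau_l^2},\qquad\frac{\partial_{\mathbf e}K}K=-2\gamma\sum_l\frac{\mathbf e_l\tau_l}{1-\tau_l^2}.$$

An affine function that vanishes on two opposite faces is zero. Comparing supports if $\delta>0$, or poles if $\delta=0$, we see that $P_1K+P_2K^+=0$ forces $P_1=P_2=0$.

The support of a nonzero function of this form has a cube centred at the origin as its convex hull. So it cannot be a nontrivial translate of another such function. This settles the case $\rho>0$.

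For $\rho=0$, suppose that

$$P_1K+P_2K^+=\partial_{\mathbf e}(P_3K+P_4K^+).$$

If $\delta>0$, the poles on the outer cube give $P_4=0$, and hence $P_2=0$. The inner cube then gives $P_3=P_1=0$.

If $\delta=0$, the double poles on the faces with $\mathbf e_l\ne0$ give $P_4=0$. The simple poles then show that $P_2\pm\mathbf e_lP_3$ is a multiple of $1\mp\tau_l$, for every $l$. Thus $P_2$ depends only on $\tau_l$, for every $l$, and is constant because $q\ge2$. It follows that $\mathbf e_lP_3=-P_2\tau_l$ for every $l$, which forces $P_2=P_3=0$. Then $P_1=0$. As $z$ was arbitrary, independence follows.

Since $\gamma\ge3$, $\kappa$ is jointly Lipschitz in its arguments and parameters. By compactness, for every unit vector $t$ we have $|t^\top\kappa|\ge c$ on some ball of radius $c$. Along each line through that ball parallel to the first axis, $t^\top\kappa$ passes with bounded slope from zero to absolute value at least $c$. A change of variables on these lines gives

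$$\langle\sin^2(t^\top\kappa)\rangle\ge c\min(1,|t|^2)\qquad\text{for all }t.$$

Bernstein's inequality on a grid of polynomial size gives two facts w.o.p. First, the conditional covariance of $\mathbf S$ is $\langle\kappa\kappa^\top\rangle+O(n^{-c})$. Second,

$$\sum\sin^2\{t^\top\kappa(\tau_i,Z_i)\}\ge cN\min(1,|t|^2)\qquad(|t|\le\iota^{-4});$$

for small $t$ this follows from the first fact.

The characteristic function of $\mathbf S$ is $\prod\cos\{t^\top\kappa(\tau_i,Z_i)/\sqrt N\}$. For $|t|\le\iota^{-4}$ it is thus bounded by $C\exp\{-c\min(|t|^2,N)\}$, even after $\gamma$ factors are removed. For $\kappa_1$, every $\lambda$-derivative of a factor is $O\{(1+|t|)^\gamma/N\}$, and there are $O(N)$ nontrivial factors. Smoothing makes larger $|t|$ negligible, so Fourier inversion proves (a). Expanding $\log\cos$ for $|t|\le L$ proves (b). ∎

W.o.p. the smoothed vector has norm at most $L$, and smoothing moves a score by $\lesssim\iota^3\sqrt N$. By (4.4) and Lemma 4.2, it changes a solution with conditional probability $\lesssim\iota^3\sqrt N$. Even summed over all pairs of indices, the resulting errors in expectations are $O(\iota^2)$. We omit them below.

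**Lemma 4.3.** *Partition the range of $V$ into cubes $Q$ of side of order $\eta$. Let $\Phi_Q$ be a function of the unordered observations within distance $C\eta$ of $Q$. Suppose that $|\Phi_Q|\le n^C$ always, and $|\Phi_Q|\le x$ w.o.p., where $x\ge n^{-C}$. Then, w.o.p.,*

$$\sum_Q(\Phi_Q-E\Phi_Q)\lesssim x\eta^{-q/2}.$$

*Proof.* Truncate each $\Phi_Q$ at $x$, and first let the sample size be Poisson with mean $n$. The cubes split into boundedly many classes with independent summands within each class. By Hoeffding's inequality, the sum is within $Lx\eta^{-q/2}$ of a constant, except with probability $Ce^{-cL^2}$. Conditioning on sample size $n$ multiplies this probability by $O(\sqrt n)$. The truncation is inactive w.o.p., and the polynomial bound lets us replace the constant by the mean. ∎

Write $\Delta_k=\Delta_k^0+R_k$, where $\Delta_k^0=\zeta_k^\top(NH_\lambda)^{-1}(S_k+\sqrt N\beta_\lambda)$. Let $D_k$ and $D_k^R$ be the increments of $\Delta_k$ and $R_k$ from $\lambda$ to $\lambda'$. Let $I_k$ indicate that $\Delta_k$ is not constant on $[\lambda,\lambda']$.

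Call $j\ne k$ *neighbours* if $\rho=\rho_{jk}=|V_j-V_k|/\eta\le C_0$. We choose $C_0$ so large that the terms of (4.3) belonging to non-neighbours involve disjoint sets of signs.

**Lemma 4.4.** *W.o.p. the following hold for $\delta\ge\iota$ and neighbours $j,k$.*

*(a) If $\pi\le1$, then $|D_k|\lesssim I_k/N$, $E_*I_k\lesssim\pi$ and $E_*I_jI_k\lesssim\pi^2\rho^{-m}$.*

*(b) $E_*(D_k^R)^2\lesssim\pi N^{-2}$. If $j,k$ are far, then*

$$E_*s_js_kD_j^RD_k^R\lesssim\pi N^{-2}\min\{1,(N\rho^2)^{-1}\}.$$

*(c) If $j,k$ are far and $\pi\le1$, then*

$$E_*s_js_kD_jD_k\lesssim\pi N^{-2}\min\{1,\pi\rho^{-m}\}\min\{1,(N\rho^2)^{-1}\}.$$

*Proof.* By (4.1) and Lemma 4.1(c), $I_k=0$ unless $S_k(\lambda)$ is within $L^C\pi$ of a tile boundary at $\lambda$. By Lemma 4.2, outside a negligible event the smoothed score has density $\lesssim N^{-m/2}$. Likewise, given $s_j,s_k$, the smoothed pair $(S_k,S_j)$ has density $\lesssim N^{-m}\rho^{-m}$. Now (4.4) and Lemma 4.1(b) give (a).

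The first bound in (b) follows from Lemma 4.1(b) if $\pi\ge1$. Otherwise it follows from (a), because the increment of $\Delta_k^0$ is $\lesssim\pi/N$. These bounds already prove (b) and (c) when $N\rho^2\le1$.

Let $N\rho^2>1$. Take $\kappa_3$ with $\rho\mathbf e=(V_j-V_k)/\eta$, and omit $j$ and $k$ from $\mathbf S$. Split a vector $\mathbf y\in\mathbb R^{4m}$ into four blocks. The scores $S_k(\lambda),S_k(\lambda'),S_j(\lambda),S_j(\lambda')$ equal $\sqrt N$ times

$$\mathbf y_1,\qquad\mathbf y_1+\delta\mathbf y_2,\qquad\mathbf y_1+\rho\mathbf y_3,\qquad\mathbf y_1+\rho\mathbf y_3+\delta(\mathbf y_2+\rho\mathbf y_4),$$

evaluated at $\mathbf y=\mathbf S+s_j\mathbf a+s_k\mathbf b$. Here $\mathbf a$ restores observation $j$ to the scores of $k$, and $\mathbf b$ restores observation $k$ to the scores of $j$. Both are fixed under $P_*$ and have norm at most $C/(\rho\sqrt N)$.

The product of the two increments is therefore a function $\mathcal D(\mathbf y)$. The required expectation is

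$$\int\mathcal D(\mathbf y)\,\frac14\sum_{s,s'=\pm1}ss'\,p_*(\mathbf y-s\mathbf a-s'\mathbf b)\,d\mathbf y.$$

The second difference of $p_*$ is $O\{1/(N\rho^2)\}$, and the region $|\mathbf y|>2L$ is negligible. On $|\mathbf y|\le2L$, apply the arguments of the first two paragraphs to Lebesgue measure. They bound $\int|\mathcal D|$ by $L^C\pi N^{-2}$ in case (b), and by $L^CN^{-2}\min(\pi,\pi^2\rho^{-m})$ in case (c). ∎

W.o.p., $\#\{j:\rho_{jk}\le x\}\lesssim1+Nx^q$ for all $k$ and $x$. Since $q\ge2$, summing over dyadic shells gives

$$\sum_{j\text{ a neighbour of }k}\min\{1,(N\rho_{jk}^2)^{-1}\}\lesssim1. \tag{4.5}$$

The next lemma computes the variance contributed by single pivots.

**Lemma 4.5.** *W.o.p., uniformly for $\lambda$ in a deterministic grid of mesh $\iota$ and for $\iota\le\delta\le2\eta^{17/8}$,*

$$\sum_{\rm far}\omega_k^2E_*D_k^2=\delta\eta^{2-q}\{E\,\omega(V)^2\varsigma_\lambda^2(W)+o(1)\}.$$

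*Proof.* Here $\pi\le2\eta^{1/8}$. Put $y=S_k(\lambda)$ and

$$\psi=N^{-1/2}\dot S_k+\dot\beta_\lambda-\dot H_\lambda H_\lambda^{-1}(N^{-1/2}S_k+\beta_\lambda).$$

By (4.1) and Lemma 4.1, the fit at $\lambda'$ is a solution for $(\lambda,\,y+\pi\psi+O(L^C\pi\eta))$. So only the tiling at $\lambda$ matters, and we drop points of weight zero. By Lemma 4.2, the smoothed pair $(y/\sqrt N,\psi)$ has a density within $O(n^{-c})$ of the normal density $\varphi$ of $(\mathbb S_\lambda,H_\lambda\dot\vartheta_\lambda)$.

A facet of a tile is a triple $F=(B,i,\nu)$. Here $i\in B$, and the outer unit normal $\nu$ is orthogonal to the $\xi_l$ with $l\in B\setminus\{i\}$. Let $\mathbf n$ be formed from these $m-1$ vectors as in Section 3. The facet has area

$$|F|=2^{m-1}|\mathbf n|\prod_{l\in B\setminus\{i\}}K_l,$$

and the tile has width $2K_i|\nu^\top\xi_i|$ in direction $\nu$.

Move from $\theta_B$ in direction $\nu$ until the next hyperplane is reached, at distance $l_F$. Along this open edge the subdifferential of $\Psi_\lambda$ is the facet. Hence the tile across the facet belongs to the vertex $\theta_B+l_F\nu$.

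Fix $|\psi|\le CL$. Discard $y$ in either of two cases:

- $y$ or $y+\pi\psi$ is within $\pi\sqrt\eta$ of a tile boundary;
- $y$ is within $\pi|\psi|$ of two facets of one tile.

We claim that the discarded volume is $O(\pi n^{-c}N^{m/2})$. For the first case this is (4.4).

For the second case, suppose first that all widths of the tile exceed $\eta^{1/16}$. Then the part of one facet within $2\pi|\psi|$ of another lies in a strip of breadth $\lesssim\pi\eta^{-1/16}$. Such a tile contributes volume $\lesssim\pi\eta^{1/16}$.

Any other tile contributes $\lesssim\pi$, and there are only $O(n^{-c}N^{m/2})$ of them w.o.p. Indeed, on its support $K_\lambda\nu^\top\xi$ is a polynomial of bounded degree whose norm is bounded below. The subset where its absolute value is at most $\eta^{1/16}$ therefore has measure $O(n^{-c})$. Given $B\setminus\{i\}$, Bernstein's inequality bounds the number of near points in that subset by $O(n^{-c}\sqrt N)$. This proves the claim.

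For a retained $y$, the segment from $y$ to $y+\pi\psi$ crosses at most one facet. It leaves through $F$ exactly when $\nu^\top\psi>0$ and $y\in F-[0,1]\pi\psi$. This prism has volume $\pi|F|(\nu^\top\psi)_+$, and at its retained points $D_k=l_F\zeta_k^\top\nu$.

By Lemma 4.1(b) and (d), $l_F\lesssim1/N$ and each discarded point lies in $\lesssim1$ prisms. By Lemma 4.1(a), $y/\sqrt N=\sqrt NH_\lambda\theta_B-\beta_\lambda+O(n^{-c})$ on the prism. Consequently

$$E_*D_k^2=\pi N^{-2}\{\Xi_k+O(n^{-c})\},$$

where

$$\Xi_k=N^{-m/2}\sum_F|F|\,(Nl_F)^2(\zeta_k^\top\nu)^2\int(\nu^\top\psi)_+\,\varphi(\sqrt NH_\lambda\theta_B-\beta_\lambda,\psi)\,d\psi.$$

The normal tails allow us to restrict this sum to $\sqrt N|\theta_B|\le L^{3/4}$.

It remains to compute the mean of $\Xi_k$ given $W_k$. Put $\mu(\nu)=\langle1\{K_\lambda>0\}|\nu^\top\xi|\rangle$, which is bounded below. Given the observations in $B$, the other hyperplanes are i.i.d. So, uniformly for $x\le L^2$,

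$$P(Nl_F>x)=\Big\{1-\frac{xg_0\mu(\nu)}n(1+o(1))\Big\}^{n-m-1}.$$

We may thus cap $Nl_F$ at $L^2$, which w.o.p. changes nothing. Its second moment then tends to $2/\{g_0\mu(\nu)\}^2$.

Given the covariates in $B$, the vector $\sqrt N\theta_B$ has density $(1+o(1))g_0^mN^{-m/2}|\mathbf n||\nu^\top\xi_i|$ on the retained range. There are $(1+o(1))n^m/(m-1)!$ choices of $(B,i)$, and each covariate has local density $(1+o(1))\eta^qf(v,z)$.

Integration over the covariates of $i$ turns $|\nu^\top\xi_i|$ into $\mu(\nu)$. Integration over $\sqrt N\theta_B$ and $\psi$, summed over $\pm\nu$, gives $E|\nu^\top H_\lambda\dot\vartheta_\lambda|/\det H_\lambda$. The powers of $N$ cancel, and the product is (3.1). Thus $E(\Xi_k\mid W_k)=\varsigma_\lambda^2(W_k)+o(1)$ uniformly.

Finally, $\Xi_k$ is a local function of the data and is $\lesssim1$ w.o.p. By Lemma 4.3, $\sum_{\rm far}\omega_k^2\Xi_k$ differs from its mean by $\lesssim N\eta^{-q/2}=n\eta^{q/2}$. Since $n\pi N^{-2}=\delta\eta^{2-q}$, the lemma follows. ∎

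*Proof of Theorem 3.1.* The far sum in (4.3) has conditional mean zero. For near $k$, summing over tiles shows that $E_*\ell_k(\Delta_k)$ equals, up to the smoothing error,

$$\chi_k(\lambda)=N^{-m/2}\sum_B\ell_k(\zeta_k^\top\theta_B)\,|\det(\xi_i)_{i\in B}|\prod_{i\in B}K_i\int_{[-1,1]^m}p_*\Big(\frac{c_\lambda(\theta_B)+\sum_{i\in B}t_iK_i\xi_i}{\sqrt N}\Big)dt.$$

Here $p_*$ belongs to $\kappa_1$. Neither $\theta_B$ nor the range of summation depends on $\lambda$. The $\lambda$-derivatives of the argument of $p_*$ are $\lesssim1$, because the window has $\lesssim\sqrt N$ near points.

By Lemma 4.2(a), the derivatives of $\chi_k$ up to order $\gamma$ are therefore $\lesssim N^{-1/2}$ w.o.p. They are always at most $n^C$.

Put $\chi=\sum_{\rm near}\chi_k$ and $\bar M_n=\eta^qE\chi$. There are $\lesssim nN^{-1/2}$ near points w.o.p., so the approximation and the derivative bounds follow. Lemma 4.3, applied on a fine grid, also gives w.o.p.

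$$E_*T=\chi+O(\iota^2),\qquad\sup_\lambda|\dot\chi-E\dot\chi|\lesssim\eta^{-q/2}. \tag{4.6}$$

By the symmetry of $K$, the matrix $H_\lambda$ is block diagonal between levels and slopes. Hence $\Delta_k^0$ is the value at $W_k$, with the $k$th term omitted, of

$$\Delta^0(v,z)=h^2\mathbf c(v)^\top\bar z+\frac1{2g_0(v)nh^q}\sum_{\rm far}s_iK\Big(\frac{V_i-v}h\Big)\bar z^\top\Omega(v)^{-1}\bar Z_i. \tag{4.7}$$

Moreover,

$$E(|\varepsilon-x|-|\varepsilon|\mid W)=\int_0^x\{2g_0t+O(t^2)\}\,dt. \tag{4.8}$$

With Lemma 4.1(a), these formulas give $NM=M_\infty+O(n^{-c})$. Now apply the interpolation inequality

$$\|\phi\|_{C^2}\le C\|\phi\|_\infty^{1/3}\|\phi\|_{W^{3,\infty}}^{2/3}$$

to $\phi=\bar M_n-M_\infty$. This gives convergence in $C^2$. ∎

In particular, $\bar M_n$ is uniformly strongly convex for large $n$. Let $\lambda_n$ be its minimizer. Then $\lambda_n\to\lambda_0$, and

$$\log(h_{\rm opt}/\eta)-\lambda_n=O(\sqrt N/n)=o(\eta^{q/2}).$$

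So we may centre at $\lambda_n$.

From now on *the grid* is $\lambda_n+\iota\mathbb Z$. With probability tending to one, all $\rho_{jk}\ge n^{-2}$. By Lemma 4.4(a) and the independence of non-neighbours, the chance that two different $\Delta_k$ change within one grid interval is then $\lesssim\iota^{-1}n^2\cdot\iota^2Nn^{2m}\le n^{-1}$. Thus, with probability tending to one,

$$T\text{ oscillates by }\lesssim1/N\text{ on every grid interval.} \tag{4.9}$$

**Lemma 4.6.** *There is a twice differentiable process $\Gamma$ such that $\sup_\lambda(|\dot\Gamma|+|\ddot\Gamma|)\lesssim\eta^{-q/2}$ w.o.p. and $\eta^{q/2}\dot\Gamma(\lambda_n)\xrightarrow{d}\mathcal N(0,\sigma_1^2)$. With probability tending to one, for all $\lambda$,*

$$T(\lambda)-T(\lambda_n)=\eta^{-q}\{\bar M_n(\lambda)-\bar M_n(\lambda_n)\}+\Gamma(\lambda)-\Gamma(\lambda_n)+O\big\{L^C\eta^{1-q/2}(|\lambda-\lambda_n|^{1/2}+\eta)\big\}. \tag{4.10}$$

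*Proof.* Write $T=T_0+T_1+T_2$, where

$$T_0=-\sum_{\rm far}\omega_ks_k\Delta_k^0+n\int\omega g_0(\Delta^0)^2f,\qquad T_1=-\sum_{\rm far}\omega_ks_kR_k,$$

$$T_2=\sum_{\rm near}\ell_k(\Delta_k)-n\int\omega g_0(\Delta^0)^2f.$$

Put $\Gamma=T_0-ET_0$. As in (4.1), $\Delta^0$ and its first two $\lambda$-derivatives are uniformly $O(LN^{-1/2})$ w.o.p.

*The term $T_1$.* It has mean zero. By Lemma 4.4(b) and (4.5), its increments on the grid have conditional second moment $\lesssim\delta\eta^{2-q}$. Apply (A3) and Markov's inequality on $O(L)$ dyadic neighbourhoods of $\lambda_n$. On the grid, this bounds $T_1(\lambda)-T_1(\lambda_n)$ by the remainder in (4.10).

*The term $T_2$.* Consider the contribution of one cube $Q$ to an increment. The cube has $\lesssim\sqrt N$ near points. By Lemma 4.1(b), replacing $R_k(\lambda')$ by $R_k(\lambda)$ costs

$$\lesssim N^{-1/2}(1+\sqrt\pi)=\eta^2+\eta\sqrt\delta.$$

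Let $\bar R=L^CN^{-3/4}$ bound $R_k$, and let $\bar D=L^C\delta N^{-1/2}$ bound the increment of $\Delta^0$. Deleting $R_k(\lambda)$ from both losses changes their difference by at most $C\min(\bar R,\bar D)$. It does so only if $|\varepsilon_k-\Delta_k^0(\lambda)|\le\bar R+\bar D$.

Condition on the far indices and their data. Then $\Delta^0$ is a fixed function, and the near observations are i.i.d. By Bernstein's inequality, $\lesssim N(\bar R+\bar D)$ points of $Q$ are affected. The cost is therefore $\lesssim N\bar R\bar D\lesssim\delta\eta$.

What remains is the increment of $\sum_{k\in Q,\,\rm near}\ell_k(\Delta^0(W_k))$. It is within $L^CN^{1/4}\bar D\lesssim\delta\eta$ of its conditional mean. For the arguments concerned, far errors contribute zero to (4.8). Also, the number of near points is w.o.p. within a factor $1+O(L^C\eta)$ of its expectation. So the conditional mean is the increment of $n\int_Q\omega g_0(\Delta^0)^2f$, up to $O(L^C\delta\eta)$.

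Each cube thus contributes $\lesssim\eta(\sqrt\delta+\eta)$. By Lemma 4.3, the centred increments of $T_2$ on the grid are bounded by the remainder in (4.10). Theorem 3.1 and (4.9) now give (4.10).

*The term $T_0$.* In each cube, the first two derivatives of the integral are $\lesssim1$. Those of the sum are polynomials of degree two in the signs, with bounded conditional second moment. They are $\lesssim1$ w.o.p. by hypercontractivity. Lemma 4.3 on a fine grid gives the bounds on $\dot\Gamma$ and $\ddot\Gamma$.

Now insert (4.7) into $T_0$. The coefficient of a single far sign $s_i$ is

$$h^2\Big\{\int K(\tau)(\omega\mathbf c)(V_i-h\tau)\,d\tau-(\omega\mathbf c)(V_i)\Big\}^\top\bar Z_i.$$

Its $\lambda$-derivative is $O(\eta^3)$. These terms contribute $O_P(\eta^3\sqrt n)=o_P(\eta^{-q/2})$ to $\dot\Gamma$. The centred diagonal terms contribute $O_P(\sqrt n/N)=o_P(\eta^{-q/2})$.

The rest of $\dot\Gamma$ is the degenerate U-statistic

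$$-\frac1{nh^q}\sum_{i\ne j\ \rm far}s_is_j\Big\{\frac{\omega(V_i)}{4g_0(V_i)}\bar Z_i^\top\Omega(V_i)^{-1}\bar Z_j\,(qJ+\tau^\top\nabla J)\Big(\frac{V_i-V_j}h\Big)+O(\eta)\Big\},$$

whose summands vanish unless $|V_i-V_j|\le C\eta$. Its variance at $\lambda_n$ is $(1+o(1))\eta^{-q}\sigma_1^2$. The ratio in (A1) is $O(\eta^q+1/N)$, so it is asymptotically normal. ∎

*Proof of Theorem 3.2.* Write $\widehat h=\eta e^{\widehat\lambda}$. By (4.10) and strong convexity, with probability tending to one,

$$|\widehat\lambda-\lambda_n|\lesssim\eta^{q/2}+\eta^{(q+2)/3}+\eta^{1+q/4}. \tag{4.11}$$

For $q=4$ this is (ii).

For $q\le3$, put $\lambda=\lambda_n+\eta^{q/2}t$. By (4.11) it suffices to consider $|t|\le L^C$. Uniformly on that range, the right side of (4.10) is

$$\tfrac12\{A_3+o(1)\}t^2+t\,\eta^{q/2}\dot\Gamma(\lambda_n)+o_P(1).$$

The minimizing $t$ is therefore $-\eta^{q/2}\dot\Gamma(\lambda_n)/A_3+o_P(1)$, which proves (i).

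Now let $q\ge5$. By (4.11) we may restrict to $|\lambda-\lambda_n|\le\eta^{17/8}$, and by (4.9) to the grid. Put

$$\delta_n=\eta^{(q+2)/3},\qquad b_n=\eta^{-q}\delta_n^2=\eta^{-(q-4)/3},\qquad\lambda=\lambda_n+\delta_nt.$$

Then $b_n^2=\delta_n\eta^{2-q}$. By (4.6) and Theorem 3.1,

$$b_n^{-1}E_*\{T(\lambda)-T(\lambda_n)\}=\tfrac12\{A_3+o(1)\}t^2+O(L^C\eta^{(q-4)/6}|t|)+o(1). \tag{4.12}$$

Let $\mathbb X_n(t)$ be $b_n^{-1}\{T(\lambda)-T(\lambda_n)\}$ minus its conditional mean. We show that it converges to $\sigma_2\mathbb W$.

First consider the variance of an increment. Put $\rho_0=\eta^{1/(16m)}$. The sum

$$\sum_{j\ne k}1\{\rho_{jk}\le\rho_0\}\big[(N\rho_{jk}^2)^{-1}+1\{j,k\text{ near}\}\big]$$

has expectation $\lesssim n\rho_0^3$. It is therefore at most $n\rho_0$ with probability tending to one. For the other pairs of neighbours, $\pi\rho^{-m}\le2\eta^{1/16}$.

By Lemma 4.4(c) and (4.5), the absolute covariances between distinct far terms thus sum to $O(n^{1-c}\pi N^{-2})$. By Lemma 4.4(a), the same bound holds for all variances and covariances of near terms. Here we use that there are $\lesssim nN^{-1/2}$ near points and $\lesssim n$ pairs of near neighbours. Lemma 4.5 and the Cauchy–Schwarz inequality give

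$$E_*\{\mathbb X_n(t)-\mathbb X_n(t')\}^2=\{\sigma_2^2+o(1)\}|t-t'|, \tag{4.13}$$

uniformly on the grid. The same argument bounds the variance of any subsum by $C|t-t'|$.

Group the terms by cubes. Under $P_*$ the cube sums have a dependency graph of bounded degree. Set a cube sum to zero if (4.1) fails at one of its points. This event is local and has negligible probability. By Lemma 4.4(a), each cube then contributes at most $L^C/b_n$ to any increment of $\mathbb X_n$.

For a linear combination of values of $\mathbb X_n$, joint cumulants of cube sums vanish unless the cubes are connected in the graph. The variances of the cube sums have a bounded total, by the subsum bound. Hence the cumulant of order $r\ge3$ is $O\{(L^C/b_n)^{r-2}\}\to0$. With (4.13), this proves convergence of the finite-dimensional distributions.

Next apply Bernstein's inequality within each independent class of cubes, and then (A3). For every interval $\mathcal I$ of length $x$,

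$$E_*\max_{t,t'\in\mathcal I}|\mathbb X_n(t)-\mathbb X_n(t')|^4\le C(\sqrt x+L^C/b_n)^4. \tag{4.14}$$

This gives asymptotic equicontinuity on compact intervals. With (4.12), it also shows that a near-minimizer lies in $2^j\le|t|<2^{j+1}$ with probability $O(2^{-6j})$. So $(\widehat\lambda-\lambda_n)/\delta_n$ is tight.

By (A2), it converges in law to the minimizer of $\frac12A_3t^2+\sigma_2\mathbb W(t)$. This holds conditionally, on events whose probability tends to one, and hence unconditionally. Brownian scaling gives (iii). ∎

*Proof of Theorem 3.3.* Average (4.10) as in (2.2) and differentiate in $\lambda$. For the remainder, put the derivative on $\varpi$, which costs a factor $O(1/\eta)$. For $\bar M_n$, use Theorem 3.1 and the vanishing moments of $\varpi$. The derivative of (2.2), multiplied by $N$, is then

$$\dot{\bar M}_n(\lambda)+\eta^q\dot\Gamma(\lambda_n)+O\big\{L^C\eta^{q/2}(|\lambda-\lambda_n|+\eta)^{1/2}+L^C\eta^{\gamma-1}\big\},$$

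where $\gamma-1>q/2$.

With probability tending to one, this is negative at the left end of $\Lambda$ and positive at the right end. So the minimizer $\widetilde\lambda$ is a zero of it. Strong convexity first gives $|\widetilde\lambda-\lambda_n|\lesssim\eta^{q/2}$. The remainder is then $o(\eta^{q/2})$, and

$$\{A_3+o_P(1)\}(\widetilde\lambda-\lambda_n)=-\eta^q\dot\Gamma(\lambda_n)+o_P(\eta^{q/2}).$$

Lemma 4.6 completes the proof. ∎

## Appendix

**(A1) Degenerate U-statistics** [16, Theorem 1]. Let $O_i$ be i.i.d., and let $u_n$ be symmetric with $E\{u_n(O_1,O_2)\mid O_1\}=0$. Put $w_n(x,y)=E\,u_n(O_1,x)u_n(O_1,y)$. Suppose that

$$\frac{Ew_n(O_1,O_2)^2+n^{-1}Eu_n(O_1,O_2)^4}{\{Eu_n(O_1,O_2)^2\}^2}\to0.$$

Then $\sum_{i<j}u_n(O_i,O_j)$, divided by its standard deviation, is asymptotically standard normal.

**(A2) Argmin theorem** [11, Theorem 2.7 and Lemma 2.6]. Suppose processes converge weakly, for uniform convergence on compact sets, to $at^2+\sigma\mathbb W(t)$ with $a,\sigma>0$. The limit has a unique minimizer almost surely. Every tight sequence of minimizers up to $o_P(1)$ converges to it in law.

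**(A3) Dyadic chaining.** Let $\mathbb X$ be indexed by at most $n^C$ equally spaced points in an interval of length $x$, and let $\mathbb X^*$ be its largest absolute increment.

- If $E(\mathbb X_t-\mathbb X_{t'})^2\le|t-t'|$, then $\|\mathbb X^*\|_2\le CL\sqrt x$.
- If $P(|\mathbb X_t-\mathbb X_{t'}|>z)\le C\exp\{-cz^2/(|t-t'|+az)\}$, then $\|\mathbb X^*\|_4\le C(\sqrt x+L^2a)$.

Indeed, the largest dyadic increment at level $j\ge1$ has norm $O(\sqrt x)$ in the first case, and $O(\sqrt{xj2^{-j}}+aj)$ in the second. There are $O(L)$ levels.
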